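# Connected Rules, Disconnected Disjunction and the Size of Rewritings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matos Alfonso and Stamou proved that connected linear rules and connected domain restricted rules with disconnected disjunction have finite UCQ-rewritings. We study how large these rewritings must be. We give $m$ rules over unary predicates, lying in both classes, and a query with $m$ atoms whose minimal rewriting has one conjunctive query for each minimally unsatisfiable CNF formula over $m$ variables, $2^{\Theta(m2^m)}$ in total. A second family, of polynomial size and with only unary and nullary predicates, needs $N^{1-o(1)}$ of the $N$ inequivalent conjunctive queries over its signature. We also prove a doubly exponential upper bound for each class, with no bound on the arity. Nonrecursive Datalog with auxiliary constants separates the two classes. The connected linear class has such rewritings of polynomial size. Constant-free connected domain restricted inputs of size $n$ and arity $\alpha$ have them of size $n^{O(1)}\alpha^{O(\alpha)}$, and some inputs of size $O(\alpha^3)$ need size $\alpha^{\Omega(\alpha)}$. These lower bounds are unconditional.

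## 1 Introduction

Query rewriting compiles a query and a set of rules into a union of conjunctive queries (UCQ) that is evaluated on the data alone. A rule set for which this is always possible is a *finite unification set* (*fus*). The method is only useful when the rewriting is small enough to be written down.

Matos Alfonso and Stamou [1] introduced *connected linear* rules (*clr*) and *connected domain restricted* rules (*cdr*). They showed that each class has the *fus* property, also with disjunctive heads, provided that the disjunction is *disconnected*. Their argument is a count. The connected components of the generated queries have bounded size, and if there are $M$ such components, then there are at most $2^M$ inequivalent queries [1, Lemma 2]. When the arity is unbounded, this estimate is triply exponential in the size of the input.

In this paper, we ask how far the estimate can be improved. One exponential can be removed (Theorem 3), and a second cannot. For the rules and the query

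$$a_i(X),b_i(Y)\to[c_i(X),c_i(Y)]\quad(1\le i\le m),\qquad c_1(X),\dots,c_m(X),$$

the minimal rewriting lists all minimally unsatisfiable CNF formulas over $m$ variables (Theorem 4). It is doubly exponential, whereas *clr* rules without disjunction have singly exponential rewritings. Over unary and nullary predicates, counting all inequivalent queries even gives the right exponent up to a factor $1-o(1)$ (Theorem 8).

We then consider nonrecursive Datalog with auxiliary constants as the target language. The result of [1] for *clr* improves to polynomial size, disconnected disjunction included. The result for *cdr* does not, even without disjunction.

Table 1 collects the bounds. There $n$ is the size of the rules and the query, $\alpha$ is the maximal arity, and $\sigma\le2^n$ is the product of the numbers of disjuncts of the rules.

**Table 1.** Worst-case bounds for constant-free rule sets with disconnected disjunction. The lower bounds are attained with $n$ polynomial in $\alpha$ and $\log\sigma$.

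| | *clr* | *cdr* |
|---|---|---|
| $\log_2$(number of CQs), upper | $O(\sigma\alpha n\log n)$ | $\sigma n^{O(1)}\alpha^{O(\alpha)}$ |
| $\log_2$(number of CQs), lower | $\Omega(\sigma n)$, with $\alpha=1$ | $\sigma\alpha^{\Omega(\alpha)}$ |
| Nonrecursive Datalog size, upper | $n^{O(1)}$ | $n^{O(1)}\alpha^{O(\alpha)}$ |
| Nonrecursive Datalog size, lower | | $\alpha^{\Omega(\alpha)}$ |

**Related Work.** Rewriting with disjunctive existential rules is developed in [1, 2, 3]. We know of no earlier lower bounds on rewriting size for disconnected disjunction. Gottlob, Orsi and Pieris [5] proved that UCQ-rewritings are exponential in the worst case for linear rules and doubly exponential for sticky rules. Their doubly exponential bound uses growing arity, and our Theorem 9 reuses the idea behind it. Gerasimova et al. [6] obtained very large rewritings for particular queries under a covering axiom, in a setting where other queries have no rewriting at all. The ontology $\forall x\,A(x)\lor\forall x\,B(x)$, a close relative of the rules above, appears in Hernich et al. [7].

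Kikot et al. [8] used monotone circuits to prove exponential lower bounds for rewritings without auxiliary constants. With two such constants, linear and sticky rules of bounded arity have polynomial positive existential and nonrecursive Datalog rewritings [9, 10]. For unbounded arity, Gottlob, Manna and Pieris gave polynomial combined rewritings for linear rules [12] and excluded them for sticky rules under a complexity assumption [11]. Our Theorem 11 allows auxiliary constants and needs no assumption. Its rules are also sticky.

**Paper Structure.** Section 2 fixes the notation and the rule classes. Section 3 is about UCQ-rewritings: Subsection 3.1 proves the upper bound, and Subsections 3.2–3.4 prove the lower bounds. Section 4 treats nonrecursive Datalog. Section 5 discusses the scope of the results, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Queries and Connected Components

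Terms are variables or constants, and predicates may be nullary. As in [1], commas denote conjunction and square brackets denote disjunction. A *conjunctive query* (CQ) and a set of *facts* are both finite sets of atoms, read as existentially closed conjunctions. Thus $\mathcal D\models F$ iff some homomorphism that fixes constants maps $F$ into $\mathcal D$. We write $|F|$ for the number of atoms of $F$, and $[m]$ for $\{1,\dots,m\}$.

Two atoms are linked if they share a variable. The *connected components* of a set of atoms are the classes of the equivalence relation generated by these links. In particular, an atom without variables forms its own component.

### 2.2 Connected Rule Fragments

A *rule* has the form $B\to[H_1,\dots,H_k]$, where $k\ge1$ and $B,H_1,\dots,H_k$ are finite sets of atoms. Variables of the body $B$ are universal and the others are existential. The body may be empty, written $\top$. If $k=1$, we have an *existential rule* $B\to H$. We omit negative constraints, since their bodies can be added to the query [1].

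A UCQ $\mathcal Q'$ is a *complete rewriting* of a UCQ $\mathcal Q$ with respect to a finite rule set $\mathcal R$ if, for all facts $\mathcal D$,

$$\mathcal R,\mathcal D\models\mathcal Q\quad\text{iff}\quad\mathcal D\models\mathcal Q'.$$

A head atom or a disjunct *touches* a component of the body if they share a variable.

**Definition 1 (Connected rules [1]).** A rule is *clr* if each head atom touches at most one component and every touched component is a single atom. It is *cdr* if each head atom contains all variables of every component that it touches. It has *disconnected disjunction* if no component is touched by two disjuncts.

A *clr-set* is a finite set of *clr* rules with disconnected disjunction, and a *cdr-set* is defined likewise. Existential rules satisfy the condition on disjunction trivially.

**Definition 2 (Selection).** A *selection* of $\mathcal R$ is obtained by replacing every rule $B\to[H_1,\dots,H_k]$ by one of the rules $B\to H_i$. The number of ways to do so is denoted by $\sigma$.

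Selections of a *clr*-set are *clr*-sets, and similarly for *cdr*.

**Lemma 1.** *If all rules of $\mathcal R$ have disconnected disjunction, then $\mathcal R,\mathcal D\models\mathcal Q$ iff $\mathcal S,\mathcal D\models\mathcal Q$ for every selection $\mathcal S$.*

*Proof.* Each rule $B\to H_i$ implies $B\to[H_1,\dots,H_k]$. Conversely, suppose that a structure violates every $B\to H_i$, by an assignment $h_i$ of the variables of $B$. Let $h$ agree with $h_i$ on the components touched by $H_i$, and with $h_1$ on the untouched components. Then $h$ satisfies $B$ and extends to no $H_i$. Hence the models of $\mathcal R$ are exactly the structures that satisfy some selection. ∎

An *application* of $B\to H$ to $\mathcal D$ takes a homomorphism $h$ from $B$ to $\mathcal D$, extends it by sending the existential variables to distinct fresh variables, and returns $\mathcal D\cup h(H)$. For a set $\mathcal S$ of existential rules, $\mathcal S,\mathcal D\models\mathcal Q$ iff finitely many applications lead from $\mathcal D$ to facts that entail a CQ of $\mathcal Q$ [4].

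Throughout, $n\ge2$ is the number of symbols in $\mathcal R$ and $\mathcal Q$, $\alpha$ is their maximal arity (taken to be at least 1), and $\kappa$ is the number of constants in $\mathcal R$. We put

$$\lambda=\begin{cases}1&\text{for a }\textit{clr}\text{-set},\\ n(\alpha+\kappa)^\alpha&\text{for a }\textit{cdr}\text{-set},\end{cases}\qquad w=n\lambda .$$

For a set of both kinds, either value may be used.

## 3 Size of UCQ-Rewritings

We first bound the number of atoms that a single selection needs in order to entail a query. We then show that different selections may all need different atoms.

### 3.1 Bounding the Rewritings

Fix a *clr*-set or *cdr*-set $\mathcal R$, a selection $\mathcal S$ and a UCQ $\mathcal Q$. A *goal* is a CQ of $\mathcal Q$ or the body of a rule, read as a CQ. Together the goals have at most $n$ atoms.

For a rule $r=B\to H$, let $B^\circ$ be a copy of $B$ on fresh variables. We write $F\Rightarrow_rF'$ if the result of one application of $r$ to $F\cup B^\circ$ entails $F'$.

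**Definition 3 (Certified goals).** Let $\Gamma(\mathcal D)$ be the least set of goals with the following property. A goal $G$ belongs to $\Gamma(\mathcal D)$ whenever there is a chain

$$F_0\Rightarrow_{r_1}F_1\Rightarrow_{r_2}\dots\Rightarrow_{r_t}F_t\qquad(t\ge0)$$

such that

1. $\mathcal D\models F_0$ and $F_t\models G$;
2. each $r_i$ is a rule of $\mathcal S$ whose body is in $\Gamma(\mathcal D)$;
3. each $F_i$ has at most $\lambda|G|$ atoms and uses only predicates and constants of $\mathcal R$ and $\mathcal Q$.

**Lemma 2.** *For every goal $G$, we have $\mathcal S,\mathcal D\models G$ iff $G\in\Gamma(\mathcal D)$. Consequently:*

1. *If $\mathcal S,\mathcal D\models\mathcal Q$, then there is a CQ $F$ with at most $w$ atoms, over the predicates and constants of $\mathcal R$ and $\mathcal Q$, such that $\mathcal D\models F$ and $\mathcal S,F\models\mathcal Q$.*
2. *Whether $\mathcal S,\mathcal D\models\mathcal Q$ can be decided in space polynomial in $w$ and the size of $\mathcal D$.*

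*Proof.* If $F\Rightarrow_rF'$, then $F$, $r$ and the body of $r$ together entail $F'$. Hence every goal in $\Gamma(\mathcal D)$ is entailed.

For the converse, consider applications of rules $r_i=B_i\to H_i$ of $\mathcal S$, with $\mathcal D_0=\mathcal D$ and $\mathcal D_i=\mathcal D_{i-1}\cup h_i(H_i)$. We show by induction on $t$ that every goal $G$ with $\mathcal D_t\models G$ lies in $\Gamma(\mathcal D)$. By the induction hypothesis, $B_1,\dots,B_t$ lie in $\Gamma(\mathcal D)$.

Let $F_t\subseteq\mathcal D_t$ be a homomorphic image of $G$. Given $F_i\subseteq\mathcal D_i$, define $F_{i-1}\subseteq\mathcal D_{i-1}$ as follows. Keep the atoms of $F_i$ that lie in $\mathcal D_{i-1}$. For every other atom $A$, choose $E\in H_i$ with $h_i(E)=A$, and replace $A$ by the sets $h_i(C)$ for all components $C$ touched by $E$. Call these components *used*.

Let $h$ agree with $h_i$ on the used components and on the existential variables, and let it send the other components to their copies in $B_i^\circ$. Components share no variables, so $h$ maps $B_i$ into $F_{i-1}\cup B_i^\circ$. The images of the existential variables are fresh for this set. Every chosen atom $E$ has $h(E)=h_i(E)$. Therefore $F_i\subseteq F_{i-1}\cup h(H_i)$, which gives $F_{i-1}\Rightarrow_{r_i}F_i$.

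It remains to bound $|F_i|$. In a *clr*-set, each atom is replaced by at most one atom, so $|F_i|\le|G|$. In a *cdr*-set, every term of $h_i(C)$ is a term of $A$ or a constant of $\mathcal R$. So each atom in the chain takes its terms from a single atom of $F_t$ and the constants of $\mathcal R$, and $|F_i|\le|G|\,n(\alpha+\kappa)^\alpha$. Finally, replace the constants that occur in neither $\mathcal R$ nor $\mathcal Q$ by fresh variables throughout the chain. The resulting chain shows that $G\in\Gamma(\mathcal D)$.

For (1), generate $\Gamma(\mathcal D)$ one goal at a time, and let $F$ be the union of variable-disjoint copies of the first CQs of the chains used. Then $\mathcal D\models F$ and $|F|\le\lambda n$. The same chains show that $\Gamma(\mathcal D)\subseteq\Gamma(F)$.

For (2), a chain can be guessed step by step while storing two CQs with at most $w$ atoms each. Every step can be checked in polynomial space. By Savitch's theorem the search can be made deterministic, and at most $n$ rounds of searches compute $\Gamma(\mathcal D)$. ∎

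**Theorem 3.** *With respect to a clr-set or a cdr-set, every UCQ has a complete rewriting with $2^{O(\sigma\alpha w\log w)}$ CQs, each with at most $\sigma w$ atoms. In particular, it has a complete rewriting of size $2^{2^{O(n\log n)}}$.*

*Proof.* Let $\mathcal W$ be the set of CQs with at most $w$ atoms over the variables $X_1,\dots,X_{\alpha w}$ and the predicates and constants of $\mathcal R$ and $\mathcal Q$. Then

$$|\mathcal W|\le\bigl(1+n(\alpha w+n)^\alpha\bigr)^w=2^{O(\alpha w\log w)}.$$

By Lemmas 1 and 2, $\mathcal R,\mathcal D\models\mathcal Q$ iff $\mathcal D$ satisfies

$$\bigwedge_{\mathcal S}\ \bigvee\{F\in\mathcal W:\ \mathcal S,F\models\mathcal Q\}.\tag{1}$$

Distributing the conjunction and renaming variables apart gives at most $|\mathcal W|^\sigma$ CQs with at most $\sigma w$ atoms each. The last claim follows from $\sigma\le2^n$ and $w=2^{O(n\log n)}$. ∎

For a *clr*-set without disjunction we have $\sigma=1$ and $w=n$, so the bound is singly exponential.

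### 3.2 Rewritings and Minimally Unsatisfiable Formulas

For $m\ge1$, let

$$\mathcal R_m=\{a_i(X),b_i(Y)\to[c_i(X),c_i(Y)]:\ i\in[m]\},\qquad Q_m=c_1(X),\dots,c_m(X).$$

Each rule is the one in [1, Example 3] without its first disjunct. The set $\mathcal R_m$ is both a *clr*-set and a *cdr*-set, with $n=\Theta(m)$, $\alpha=1$ and $\sigma=2^m$.

We identify a word $u\in\{0,1,*\}^m$ with the subcube of $\{0,1\}^m$ obtained by filling in its stars. A set $U$ of words is an *irredundant cover* if it covers $\{0,1\}^m$ and no proper subset does. A subcube is the set of assignments that falsify a clause. So irredundant covers correspond bijectively to minimally unsatisfiable sets of clauses with variables among $x_1,\dots,x_m$. Let $\mu(m)$ be their number.

For a word $u$, let $F_u(X)$ contain, for each $i$, the atom $a_i(X)$, $b_i(X)$ or $c_i(X)$, according to whether $u_i$ is $0$, $1$ or $*$. For a set of words $U$, let $F_U=\bigcup_{u\in U}F_u(X_u)$, with distinct variables $X_u$.

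**Example 1.** For $m=1$, the irredundant covers are $\{*\}$ and $\{0,1\}$. They give the UCQ $[c_1(X),(a_1(X),b_1(Y))]$. For $m=2$, the cover $\{0*,\,*0,\,11\}$ gives the CQ

$$a_1(X),c_2(X),\ c_1(Y),a_2(Y),\ b_1(Z),b_2(Z).$$

**Theorem 4.** *The CQs $F_U$, where $U$ ranges over the irredundant covers, form a complete rewriting of $Q_m$ with respect to $\mathcal R_m$. Every complete rewriting contains a CQ equivalent to each of them. It therefore has at least $\mu(m)$ CQs, and one of them has at least $m2^m$ atoms.*

*Proof.* The $i$-th rule holds in a structure iff $a_i\subseteq c_i$ or $b_i\subseteq c_i$. For $s\in\{0,1\}^m$, obtain $\mathcal D^s$ from $\mathcal D$ by adding $c_i(x)$ whenever $s_i=0$ and $a_i(x)\in\mathcal D$, or $s_i=1$ and $b_i(x)\in\mathcal D$. Each $\mathcal D^s$ is a model of $\mathcal R_m$ and $\mathcal D$, and every model receives a homomorphism from some $\mathcal D^s$. Hence

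$$\mathcal R_m,\mathcal D\models Q_m\quad\text{iff}\quad\mathcal D^s\models Q_m\text{ for all }s.$$

A term $x$ satisfies all $c_i$ in $\mathcal D^s$ iff $F_u(x)\subseteq\mathcal D$ for some subcube $u$ containing $s$. So the entailment holds iff $\{u:\mathcal D\models F_u\}$ is a cover. Every cover contains an irredundant one, which proves the first claim.

Each $F_u$ has exactly one atom for each index $i$. Thus $F_u$ maps into $F_v$ only if $u=v$, and $F_U\models F_V$ iff $V\subseteq U$. Let $\mathcal Q'$ be any complete rewriting and $U$ an irredundant cover. Then $F_U\models F'$ for some $F'\in\mathcal Q'$, and $F'\models F_V$ for some irredundant cover $V$. It follows that $V\subseteq U$, so $V=U$ and $F'$ is equivalent to $F_U$. Different covers give inequivalent CQs.

The only endomorphism of $F_U$ is the identity, so the homomorphism from $F_U$ to $F'$ is injective. For $U=\{0,1\}^m$ this gives $|F'|\ge m2^m$. ∎

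We now estimate $\mu(m)$. Building irredundant families of subcubes from Hamming balls goes back to Meshulam [13], and Ellis [14] did so with random centres.

**Lemma 5.** $2^{\lfloor m/4\rfloor2^m/5}\le\mu(m)\le(2^m+1)^{2^m}$. *Hence $\mu(m)=2^{\Theta(m2^m)}$.*

*Proof.* Every member of an irredundant cover contains a point that lies in no other member. The cover can therefore be specified by assigning to each point either nothing or one of the $2^m$ subcubes through it. This gives the upper bound.

For the lower bound, assume $m\ge4$. Let $\rho=\lfloor m/4\rfloor$ and $\beta=\sum_{i\le\rho}\binom mi$. Since $\binom m{i-1}\le\frac13\binom mi$ for $1\le i\le\rho$, we have $\beta\le\frac32\binom m\rho$.

Make each point of the cube a *centre* independently with probability $1/\beta$. Call $x$ *good* if exactly one centre $z(x)$ lies within Hamming distance $\rho$ of $x$, and its distance is exactly $\rho$. This happens with probability

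$$\binom m\rho\frac1\beta\Bigl(1-\frac1\beta\Bigr)^{\beta-1}\ge\frac2{3e}>\frac15 .$$

Fix centres for which at least $2^m/5$ points are good.

For each good $x$, choose any subset of the $\rho$ coordinates in which $x$ differs from $z(x)$. Let $u_x$ be $x$ with stars in the chosen coordinates. Every other point of $u_x$ is at distance less than $\rho$ from $z(x)$, so $x$ is the only good point in $u_x$. The subcubes $u_x$, together with the singletons of the points they miss, thus form an irredundant cover. In it, $u_x$ is the only member that contains $x$. Different choices therefore give different covers, and there are at least $2^{\rho2^m/5}$ choices. ∎

Thus the bound on the number of atoms in Theorem 3 is attained up to a constant factor. The exponent in the number of CQs is attained up to a factor $O(\log n)$.

The example also rules out polynomial positive existential rewritings of the kind constructed in [10]. An *existential rewriting* is a sentence built from atoms, equalities and their negations by $\land$, $\lor$ and $\exists$, possibly with auxiliary constants. It must be true in $\mathcal D$, viewed as a finite structure extended by these constants, exactly when $\mathcal R,\mathcal D\models\mathcal Q$.

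**Theorem 6.** *Every existential rewriting of $Q_m$ with respect to $\mathcal R_m$ has at least $2^m$ quantifiers. With respect to any clr-set, every UCQ has an existential rewriting of size $2^{O(\alpha n\log n)}$.*

*Proof.* Put the rewriting in prenex form. It is true in $F_U$ for $U=\{0,1\}^m$. If it has fewer than $2^m$ quantifiers, a satisfying assignment avoids some element $X_s$. The sentence then stays true when $X_s$ and its atoms are deleted, although $U\setminus\{s\}$ is not a cover. The upper bound is given by (1). ∎

### 3.3 Exhausting the Counting Argument

The next two lower bounds use direct products. The product $\mathcal D\times\mathcal D'$ consists of the atoms $p((x_1,y_1),\dots,(x_k,y_k))$ with $p(x_1,\dots,x_k)\in\mathcal D$ and $p(y_1,\dots,y_k)\in\mathcal D'$. The pairs are regarded as variables.

**Lemma 7.** *Let $\mathcal D_1,\dots,\mathcal D_K$ be constant-free facts such that $\mathcal R,\mathcal D_i\models\mathcal Q$ for all $i$, and $\mathcal R,\mathcal D_i\times\mathcal D_j\not\models\mathcal Q$ for $i\ne j$. Then every complete rewriting of $\mathcal Q$ has at least $K$ CQs.*

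*Proof.* Each $\mathcal D_i$ entails some CQ of the rewriting. A CQ entailed by both $\mathcal D_i$ and $\mathcal D_j$ is constant-free and maps into their product, which forces $i=j$. ∎

Over unary and nullary predicates, every connected component has at most one variable. The counting argument of [1] then bounds the rewriting by the number of all inequivalent CQs. We show that a small rule set can come close to this number. We use Kleitman's theorem [15]: the number of antichains of subsets of $[m]$ is $2^{(1+o(1))\binom m{\lfloor m/2\rfloor}}$.

**Theorem 8.** *For every $m\ge2$ there is a constant-free rule set of size $m^{O(1)}$, over $m$ unary and $m^{O(1)}$ nullary predicates, that is both a clr-set and a cdr-set and has the following property. Let $N$ be the number of equivalence classes of constant-free CQs over its predicates. Then, for a nullary atom $\mathit{goal}$, every complete rewriting of $\mathit{goal}$ has at least $N^{1-o(1)}$ CQs as $m\to\infty$.*

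*Proof.* Let $h=\lfloor m/2\rfloor$, and let $\mathcal L$ be the family of $h$-element subsets of $[m]$. Put $t=\lfloor\log_2m\rfloor$ and $J=[m]\setminus[t]$. Partition $\mathcal L$ into the possibly empty *groups*

$$\mathcal L_I=\{T\cup I:\ T\subseteq[t],\ |T|=h-|I|\},\qquad I\subseteq J.$$

The unary predicates are $p_1,\dots,p_m$. We take the rules

$$\begin{aligned}
\top&\to[\mathit{on}_i,\mathit{off}_i]&&(i\in J),\\
\mathit{off}_i,\ p_j(X)&\to p_i(X)&&(i\in J,\ j\in[m]),\\
\{p_i(X):i\in T\cup J\}&\to g_T&&(T\subseteq[t]).
\end{aligned}$$

We add rules that derive $\mathit{goal}$ exactly when, for some $\ell\in\{0,\dots,|J|\}$, the following all hold:

- at least $\ell$ of the atoms $\mathit{on}_i$;
- at least $|J|-\ell$ of the atoms $\mathit{off}_i$;
- at least half of the atoms $g_T$ with $|T|=h-\ell$ (vacuously so if there are none).

There are at most $m$ atoms $g_T$, and threshold functions have monotone circuits of polynomial size. So polynomially many rules suffice, with one nullary predicate per gate. All the rules are *clr* and *cdr* and have disconnected disjunction.

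For a family $\mathcal U$ of nonempty subsets of $[m]$ of size at most $h$, let

$$\mathcal D_{\mathcal U}=\{p_i(X_P):\ i\in P\in\mathcal U\}.$$

A selection is given by the set $I\subseteq J$ of indices for which $\mathit{on}_i$ is chosen. Under it, $X_P$ satisfies the predicates indexed by $P\cup(J\setminus I)$. Hence $g_T$ is derived iff $T\cup I\subseteq P$ for some $P\in\mathcal U$. Only $\ell=|I|$ can lead to $\mathit{goal}$, and for $|T|=h-|I|$ the condition says that $T\cup I\in\mathcal U$. By Lemma 1, $\mathit{goal}$ is entailed from $\mathcal D_{\mathcal U}$ iff $\mathcal U$ contains at least half of every group.

Call $\mathcal U\subseteq\mathcal L$ *tight* if it has exactly $\lceil|\mathcal L_I|/2\rceil$ members in each group $\mathcal L_I$. For tight $\mathcal U$ and $\mathcal V$, the product $\mathcal D_{\mathcal U}\times\mathcal D_{\mathcal V}$ is equivalent to the facts given by the nonempty intersections $P\cap P'$ with $P\in\mathcal U$ and $P'\in\mathcal V$. The intersections of size $h$ are the members of $\mathcal U\cap\mathcal V$. If $\mathcal U\ne\mathcal V$, they make up less than half of some group. By Lemma 7, the number $K$ of tight families is a lower bound on the number of CQs.

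Since $\binom g{\lceil g/2\rceil}\ge2^g/(g+1)$, we have

$$\log_2K\ge|\mathcal L|-\sum_{I\subseteq J}\log_2(|\mathcal L_I|+1).$$

A group is nonempty only if $h-t\le|I|\le h$. So the number of nonempty groups is at most

$$(t+1)\binom{m-t}{\lfloor(m-t)/2\rfloor}=O(t2^{-t}|\mathcal L|),$$

and each contributes at most $t+1$ to the sum. Hence $\log_2K\ge(1-o(1))|\mathcal L|$.

Up to equivalence, a CQ is determined by its nullary atoms and by the antichain of maximal sets of unary predicates that occur on one variable. Kleitman's theorem gives $\log_2N\le(1+o(1))|\mathcal L|+m^{O(1)}$. Therefore $K\ge N^{1-o(1)}$. ∎

### 3.4 Combining Disjunction with Large Arity

For *cdr*-sets, the exponent in Theorem 3 is a product of one factor due to disjunction and one due to arity. Both are needed at once. We show this by combining $\mathcal R_m$ with a tree of joins, in the manner of the lower bound for sticky rules in [5].

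**Theorem 9.** *For all $m,d\ge1$ there are a constant-free cdr-set and a CQ, with $\sigma=2^m$, $\alpha=2d+1$ and $n=O(m+d^3)$, for which every complete rewriting has at least $2^{\sigma d^d}$ CQs.*

*Proof.* Write $\mathbf Z=Z_1,\dots,Z_d$ and $\mathbf W_j=W_1,\dots,W_j$. Add to $\mathcal R_m$ the rules

$$\begin{aligned}
e_b(X,\mathbf Z,\mathbf W_d)&\to v_d(X,\mathbf Z,\mathbf W_d)&&(b\in\{0,1\}),\\
\{v_{j+1}(X,\mathbf Z,\mathbf W_j,Z_i):i\in[d]\}&\to v_j(X,\mathbf Z,\mathbf W_j)&&(0\le j<d).
\end{aligned}$$

Their heads contain all body variables, so they are *cdr*. The query is $c_1(X),\dots,c_m(X),v_0(X,\mathbf Z)$.

On facts without $v_j$-atoms, $v_0(x,z_1,\dots,z_d)$ is derived iff, for every $\mathbf i\in[d]^d$, some atom $e_b(x,z_1,\dots,z_d,z_{i_1},\dots,z_{i_d})$ is present. As in Theorem 4, the query is entailed iff, for every $s$, some term satisfies all $c_i$ in $\mathcal D^s$ and is the first argument of a derived $v_0$-atom.

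For $f:\{0,1\}^m\times[d]^d\to\{0,1\}$, let $\mathcal D_f$ consist of $F_s(X_s)$ and the atoms

$$e_{f(s,\mathbf i)}(X_s,\mathbf Z,Z_{i_1},\dots,Z_{i_d}),$$

for all $s\in\{0,1\}^m$ and $\mathbf i\in[d]^d$. The query is entailed from each $\mathcal D_f$.

In $(\mathcal D_f\times\mathcal D_{f'})^s$, the only term that satisfies all $c_i$ is $(X_s,X_s)$. In every $e_b$-atom of the product, the $d$ arguments after the first are $(Z_1,Z_1),\dots,(Z_d,Z_d)$. So a $v_0$-atom that starts with $(X_s,X_s)$ is derived only if $f(s,\mathbf i)=f'(s,\mathbf i)$ for all $\mathbf i$. The query is thus entailed from the product only if $f=f'$, and Lemma 7 applies. ∎

## 4 Size of Nonrecursive Datalog Rewritings

Nonrecursive Datalog has the expressive power of UCQs, but it can reuse intermediate results. We allow it some further features, which only strengthens the lower bound.

**Definition 4 (NDL-rewriting).** An *NDL-rewriting* of $\mathcal Q$ with respect to $\mathcal R$ is a nonrecursive Datalog program, with fresh head predicates, that derives a designated nullary atom from $\mathcal D$ iff $\mathcal R,\mathcal D\models\mathcal Q$. Here $\mathcal D$ ranges over the facts that use the predicates of $\mathcal R$ and $\mathcal Q$, and distinct terms count as distinct values. The program may contain auxiliary constants, ground facts, equalities and inequalities. Its size is its number of symbols.

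**Theorem 10.** *With respect to a clr-set or a cdr-set, every UCQ has an NDL-rewriting of size $w^{O(1)}$ that uses two auxiliary constants and no equalities or inequalities. The size is $n^{O(1)}$ for clr-sets and $n^{O(1)}(\alpha+\kappa)^{O(\alpha)}$ for cdr-sets.*

*Proof.* We express (1), using the constants $0$ and $1$ as bits. Let $\mathbf X=X_1,\dots,X_{\alpha w}$, and let $\tau_1,\tau_2,\dots$ list these variables and the constants of $\mathcal R$ and $\mathcal Q$. We encode a CQ of $\mathcal W$ by $w$ blocks of bits of equal length. A block is either blank or names a predicate and $\alpha$ indices into the list. For a predicate of arity $k$, the first $k$ indices give its arguments. We write $\langle\cdot\rangle$ for the binary codes.

Define $\mathit{dom}$ by projection rules and one ground fact, so that it holds for $0$ and for all terms of $\mathcal D$. For every index $i$ and every predicate $p$ of arity $k$, take the rules

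$$\begin{aligned}
\mathit{term}(\langle i\rangle,\tau_i,\mathbf X)&\leftarrow \mathit{dom}(X_1),\dots,\mathit{dom}(X_{\alpha w}),\\
\mathit{atom}(\langle\text{blank}\rangle,\mathbf X)&\leftarrow \mathit{dom}(X_1),\dots,\mathit{dom}(X_{\alpha w}),\\
\mathit{atom}(\langle p\rangle,\mathbf I_1,\dots,\mathbf I_\alpha,\mathbf X)&\leftarrow p(Y_1,\dots,Y_k),\ \mathit{term}(\mathbf I_1,Y_1,\mathbf X),\dots,\mathit{term}(\mathbf I_\alpha,Y_\alpha,\mathbf X),\\
\mathit{holds}(\mathbf V_1,\dots,\mathbf V_w)&\leftarrow \mathit{atom}(\mathbf V_1,\mathbf X),\dots,\mathit{atom}(\mathbf V_w,\mathbf X).
\end{aligned}$$

Then $\mathit{holds}(\mathbf v)$ is derived iff $\mathbf v$ encodes a CQ $F\in\mathcal W$ with $\mathcal D\models F$.

Fix a polynomial-time surjection $\mathbf s\mapsto\mathcal S_{\mathbf s}$ from $\{0,1\}^n$ onto the selections. Let $\mathit{ent}(\mathbf s,\mathbf v)$ mean that $\mathbf v$ encodes a CQ $F$ with $\mathcal S_{\mathbf s},F\models\mathcal Q$. This relation does not depend on $\mathcal D$. By Lemma 2, a fixed deterministic Turing machine decides it in space $w^{O(1)}$, given $\mathcal R$, $\mathcal Q$, $\mathbf s$ and $\mathbf v$.

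We define $\mathit{ent}$ by the standard simulation of space-bounded machines in nonrecursive Datalog (see [16]). Configurations are tuples of $L=w^{O(1)}$ bits, and a halting configuration is its own successor. The successor relation $\mathit{run}_0$ is one conjunction of local tests against a table of ground facts. For $j<L$, put

$$\mathit{run}_{j+1}(\mathbf U,\mathbf U'')\leftarrow\mathit{run}_j(\mathbf U,\mathbf U'),\ \mathit{run}_j(\mathbf U',\mathbf U'').$$

We may assume that there is a unique accepting configuration. One more rule derives $\mathit{ent}(\mathbf s,\mathbf v)$ when $\mathit{run}_L$ leads to it from the initial configuration.

Finally, take

$$\begin{aligned}
\mathit{all}_n(\mathbf S)&\leftarrow\mathit{holds}(\mathbf V),\ \mathit{ent}(\mathbf S,\mathbf V),\\
\mathit{all}_j(S_1,\dots,S_j)&\leftarrow\mathit{all}_{j+1}(S_1,\dots,S_j,0),\ \mathit{all}_{j+1}(S_1,\dots,S_j,1)\qquad(0\le j<n).
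\end{aligned}$$

The atom $\mathit{all}_0$ is derived iff (1) holds. The program is nonrecursive and has size $w^{O(1)}$. ∎

The dependence on the arity cannot be removed for *cdr*-sets. Counting atoms cannot show this: the CQs of Theorem 3 have only exponentially many atoms, and a small program can unfold to CQs of that size. We use circuit depth instead.

For $T\subseteq[K]^3$, the *generated* elements form the least set that contains $1$ and contains $z$ whenever it contains $x$ and $y$ with $(x,y,z)\in T$. The monotone Boolean function $\mathrm{GEN}_K$ has one input bit per triple and says whether $K$ is generated. Raz and McKenzie [17] proved that, for some $\varepsilon>0$, every monotone circuit of fan-in two that computes $\mathrm{GEN}_K$ has depth $\Omega(K^\varepsilon)$.

**Theorem 11.** *For every $d\ge2$ there are a cdr-set and a one-atom CQ, with $\alpha=4d$ and $n=O(d^3)$, for which every NDL-rewriting has size $\alpha^{\Omega(\alpha)}$. The rules have no constants, no existential variables and no disjunction.*

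*Proof.* Let $\mathbf X,\mathbf Y,\mathbf V,\mathbf Z$ be tuples of $d$ variables each, and let $\mathbf W_j=W_1,\dots,W_j$. The rules are

$$\begin{aligned}
\mathit{digits}(\mathbf Z)&\to g_0(\mathbf Z,Z_1,\dots,Z_1),\\
g_0(\mathbf Z,\mathbf X),\ g_0(\mathbf Z,\mathbf Y),\ t(\mathbf X,\mathbf Y,\mathbf V)&\to g_{2d}(\mathbf Z,\mathbf V,\mathbf X,\mathbf Y),\\
g_{j+1}(\mathbf Z,\mathbf V,\mathbf W_j,Z_i)&\to g_j(\mathbf Z,\mathbf V,\mathbf W_j)\qquad(0\le j<2d,\ i\in[d]),
\end{aligned}$$

where $g_j$ has arity $2d+j$. Every head contains all variables of its body, so the rules are *cdr*. The query is $g_0(\mathbf Z,Z_d,\dots,Z_d)$.

Let $K=d^d$, and identify $[K]$ with $[d]^d$ in lexicographic order. For $T\subseteq[K]^3$, let $\mathcal D_T$ consist of $\mathit{digits}(1,\dots,d)$ and the atoms $t(\mathbf x,\mathbf y,\mathbf v)$ with $(\mathbf x,\mathbf y,\mathbf v)\in T$. Every term of $\mathcal D_T$ is a digit, so the last group of rules can always remove the final argument of a derived $g_{j+1}$-atom. The derived $g_0$-atoms are therefore exactly the atoms $g_0(1,\dots,d,\mathbf v)$ with $\mathbf v$ generated. Hence the query is entailed iff $\mathrm{GEN}_K(T)=1$.

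Take an NDL-rewriting of size $s$, and ground it over the digits and its own constants. These are at most $d+s$ values, and they do not depend on $T$. The ground $t$-atoms over $[d]$ are the input bits. All other data atoms, and all equalities and inequalities, have truth values independent of $T$.

Each defined ground atom is a disjunction of at most $s(d+s)^s$ rule instances, and each instance is a conjunction of at most $s$ atoms. With fan-in two, this takes depth $O(s\log(d+s))$. The program is nonrecursive, so there are at most $s$ such layers. We obtain a monotone circuit for $\mathrm{GEN}_K$ of depth $O(s^2\log(d+s))$. Thus $s^2\log(d+s)=\Omega(d^{\varepsilon d})$, which gives $s=\alpha^{\Omega(\alpha)}$. ∎

## 5 Discussion

The bounds of Section 3 concern the output, so they apply to every algorithm that produces a complete UCQ-rewriting, whatever pruning it uses. By Lemma 5, the ten rules of $\mathcal R_{10}$ and the ten-atom query $Q_{10}$ already need more than $2^{400}$ CQs. These are worst-case statements and do not conflict with the measurements in [1].

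The lower bound carries over to queries with negation, which motivate [1]. Under the open-world semantics used there, $\mathcal R_m,\mathcal D\models Q_m$ iff $\mathcal D$ entails the union of $Q_m$ and the $m$ queries

$$a_i(X),\ b_i(Y),\ \neg c_i(X),\ \neg c_i(Y).$$

This union has size $O(m)$. Its minimal UCQ-rewriting with respect to the empty rule set has $2^{\Theta(m2^m)}$ CQs.

The programs of Theorem 10 use auxiliary predicates of growing arity, even for unary inputs. This is unavoidable unless $\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}$. Indeed, a set of clauses with falsifying subcubes $U$ is unsatisfiable iff $\mathcal R_m,F_U\models Q_m$. A program of polynomial size and bounded arity derives only polynomially many ground atoms from $F_U$, so its derivation would be a short certificate of unsatisfiability.

We have not determined the constants in the exponents of Table 1. Theorem 11 relies on monotonicity, and it does not cover first-order rewritings that negate data atoms.

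## 6 Conclusion

For both rule classes of [1], the guarantee of a finite UCQ-rewriting improves to a doubly exponential one. It cannot improve to a singly exponential one, even for unary predicates and rules that lie in both classes. For connected linear rules, disconnected disjunction thus costs exactly one exponential in UCQ size. Nonrecursive Datalog with two auxiliary constants reduces the size to polynomial for that class. For constant-free connected domain restricted rules, a factor $\alpha^{\Theta(\alpha)}$ remains in the worst case.
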